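# Remote Sampling Without Communication, with Applications to Bipartite Entanglement Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two remote parties hold parameters, possibly continuous, that define a distribution on pairs of outcomes from a fixed finite set. We show that they can sample it exactly with no communication, using Popescu–Rohrlich (PR) boxes, provided it is non-signalling and can be approximated uniformly from finitely many bits about each parameter. Both conditions are necessary for samplers that terminate uniformly in the parameters and share nothing but boxes. The expected number of boxes is finite if the approximations have polynomial-size circuits. As an application, take any bipartite quantum state in which one system has finite dimension $d$. All local measurements with finitely many outcomes can be simulated exactly with an expected number of PR boxes polynomial in $d$. Our protocol is a rejection algorithm in which the parties reach the same decision, although they use the boxes in different orders and do not use the same set of boxes. A non-quantum example shows that neither feature can be avoided in general.

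**Keywords:** exact sampling; simulation of entanglement; nonlocal boxes; non-signalling correlations; rejection algorithm.

## 1. Introduction

Fix an integer $n\ge2$ and write $[n]=\{1,\dots,n\}$. Alice holds a parameter $x$ and Bob holds a parameter $y$, each taken from an arbitrary set. Together, these determine a probability distribution $P(x,y)=(P_{ab})_{a,b\in[n]}$. The parties *sample the family $P$ exactly* if, whatever $x$ and $y$ may be, Alice outputs $a$ and Bob outputs $b$ with probability $P_{ab}$. The family is *non-signalling* if $p_a=\sum_bP_{ab}$ depends only on $x$ and $q_b=\sum_aP_{ab}$ depends only on $y$. In the main example, $x$ and $y$ are measurements performed on the two halves of an entangled state.

Brassard, Devroye and Gravel [1] called such tasks *remote sampling*. They adapted von Neumann's rejection algorithm [2] to simulate finite-dimensional entanglement exactly with a finite expected amount of communication, continuing a line of work that includes Refs. [3–5]. Such simulations do something that entanglement never does: they transmit information about the measurements. Can the messages be replaced by an elementary resource that cannot signal?

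The natural candidate is the *PR box* [6]. It takes a bit from each party and returns two random bits whose exclusive-or is the product of the inputs. Cerf, Gisin, Massar and Popescu [7] proved that one box simulates all projective measurements on a singlet. One box does not suffice for every two-qubit state [8], and the simulation of such states in Ref. [9] uses an additional box with real inputs. Recently, Tang, Wang and Bai [10] showed that a finite, state-dependent number of PR boxes simulates all two-outcome measurements on any two-qubit state. To our knowledge, the question has remained open for general states and measurements.

More is known when the parameters range over finite sets, where Barrett et al. [11] asked whether the PR box is a unit of nonlocality. Non-signalling families with binary outcomes can then be sampled exactly [12,13], and all others can be approximated [14]. On the other hand, Dupuis et al. [15] exhibited a family with three outcomes that no fixed number of boxes samples exactly. A fixed number does not suffice for entanglement either, because de Gois, Santos and Vieira [16] have shown that even a message of bounded length cannot simulate two maximally entangled four-level systems.

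We therefore count resources in expectation, as in Ref. [1]. Section 2 gives a protocol with no communication that samples exactly every non-signalling family whose probabilities can be approximated uniformly from finitely many bits about each parameter (Theorem 1). If $t$-bit approximations have circuits of size polynomial in $t$, the expected number of boxes is finite.

Section 3 applies this protocol to entanglement (Theorem 2). If one of the two systems has dimension $d$, an expected $O(d^{28}\log^2d)$ boxes suffice for all measurements with finitely many outcomes. The bound drops to $O(d^2\log^2d)$ when the number of outcomes is bounded by a constant. With a bounded number of outcomes, infinite-dimensional states can be simulated too, at finite expected cost if the reduced spectrum decays fast enough. Unlike those of Refs. [7,10], our bounds do not hold in the worst case.

Section 4 delimits the method. For protocols that terminate uniformly and have no other shared randomness, PR boxes sample precisely the non-signalling families that communication can sample (Theorem 3). We also show that the passage from finite to continuous parameters meets a real obstacle. Some families cannot be sampled by choosing at random among protocols of fixed size, nor by repeating such protocols until both parties see a success (Theorem 4).

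## 2. Remote Sampling Without Communication

We use the standard adaptive model, as in Ref. [14], with an unlimited supply of boxes numbered $1,2,\dots$ Each party may use each box once. It receives its output immediately, whether or not the other party ever uses that box. If the inputs are $s$ and $s'$, the outputs satisfy $\alpha\oplus\beta=ss'$.

A *strategy* looks at the party's parameter and at the outputs received so far. It then either selects a new box and an input for it, or halts with an outcome. We require it to halt with probability 1 when the outputs are fair coins. Randomized strategies are mixtures of such strategies.

The *transcript* $\tau$ of a complete run lists the boxes used, with their inputs and outputs. Let $B(\tau)$ be the set of those boxes. Transcripts $\tau$ of Alice and $\tau'$ of Bob are *compatible* if $\alpha\oplus\beta=ss'$ at every box that appears in both. Their joint law is

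$$
\mathbf P\{\tau,\tau'\}=\begin{cases}2^{-|B(\tau)\cup B(\tau')|}&\text{if they are compatible,}\\0&\text{otherwise.}\end{cases}\tag{1}
$$

This is the law obtained if Alice runs first with fair coins, and Bob then receives the forced output at each box that she used and a fair coin elsewhere. He still halts almost surely, since forcing multiplies the probability of any partial run by at most $2^{|B(\tau)|}$. By symmetry, the same law results if Bob runs first. In particular, each party on its own sees independent fair coins.

The cost $Z$ of a run is the number of boxes used by at least one party. A protocol *terminates uniformly* if the probability of using a box numbered above $N$ tends to 0 as $N\to\infty$, uniformly in $(x,y)$.

Our only access to the boxes is through van Dam's distributed computation [17].

**Fact 1.** Let $f$ be an $r$-bit function computed by a circuit with $g$ gates (AND, XOR, NOT), each input bit being held by one of the parties. There is a subroutine with $2g+r$ boxes of its own that gives each party a uniform $r$-bit word, such that the exclusive-or of the two words is the value of $f$.

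Indeed, represent each wire as $u_A\oplus u_B$, with one share per party. The XOR and NOT gates are evaluated locally. An AND gate has two cross terms, $u_Av_B$ and $v_Au_B$, and one box provides shares of each. Finally, $r$ boxes with zero inputs provide a common uniform mask, which both parties add to their shares of the result.

We call this subroutine a *gadget*. Suppose that each party calls gadgets in an order of its own, each at most once, and remembers only the words returned. Equation (1) factors over the gadgets. After summing over their internal transcripts, it takes the following form:

> Each gadget called by at least one party contributes a factor $2^{-r}$. At each gadget called by both, the exclusive-or of the two words must be the value of $f$ on the inputs supplied.

Here is a simple illustration of what different orders can achieve. Let $\pi$ be a permutation of the $r$-bit words that depends on both parameters. Let one gadget compute $\pi^{-1}(b)$ and another compute $\pi(a)$. Alice calls the first, takes its output as $a$, and feeds it to the second. Bob calls the second, takes its output as $b$, and feeds it to the first. Their last words are $b\oplus\pi(a)$ and $a\oplus\pi^{-1}(b)$. One vanishes exactly when the other does, so each party can test alone whether $b=\pi(a)$. The underlying idea, to write an image and then erase its preimage, comes from Bennett's reversible computation [18].

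This does not yet handle real probabilities. As in Ref. [1], we reach those through approximations.

**Definition 1.** Let $C$ be a nondecreasing function with $C(t)\ge n^2t$. A family is *approximable at cost $C$* if, for every integer $t\ge1$, there is a circuit with at most $C(t)$ gates such that:

1. each input bit is a function of $x$ alone or of $y$ alone;
2. the output is a matrix of multiples of $2^{-t}$ in $[0,1]$ that lies within $2^{-t}$ of $P(x,y)$ in every entry, for all $x$ and $y$.

The family is *approximable* if this holds for some $C$.

For instance, every continuous family on compact metric parameter spaces is approximable. Each party supplies the nearest point of a fine net, and the circuit is a table.

For the rest of this section, $P$ is non-signalling and approximable at cost $C$. Let $D=2^\lambda$ satisfy $4n\le D<8n$, and put $\delta_j=D^{-j}$. We say that Alice *owns* the odd integers and Bob the even ones. Inequalities between matrices are entrywise, as are the subtraction of a scalar and the operation $(z)_+=\max(z,0)$.

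We approach $P$ from below by matrices whose row sums and column sums are, alternately, known to one party.

**Fact 2.** There are matrices $0=S^0\le S^1\le S^2\le\cdots$ converging to $P$ such that the entries of $S^j$ are multiples of $\delta_j$. For odd $j$, the row sums of $S^j$ depend only on $x$. For even $j$, its column sums depend only on $y$.

*Proof.* Let $\hat P^j$ be the output of the circuit for $t=j\lambda$. Put $L^0=0$ and $L^j=(\hat P^j-2\delta_j)_+$. For every $j\ge0$,

$$
(P-3\delta_j)_+\le L^j\le(P-\delta_j)_+ .\tag{2}
$$

Since $\delta_{j-1}\ge3\delta_j$, the matrices $L^j$ increase to $P$.

Let $j$ be odd. From $x$ alone, Alice chooses a multiple $\hat p_a$ of $\delta_j$ within $\delta_j$ of $p_a$, and she sets $r^j_a=(\hat p_a-(3n+1)\delta_j)_+$. Since $3n+2\le D$, Eq. (2) gives

$$
\sum_bL^{j-1}_{ab}\;\le\;(p_a-\delta_{j-1})_+\;\le\;r^j_a\;\le\;(p_a-3n\delta_j)_+\;\le\;\sum_bL^j_{ab}.\tag{3}
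$$

To define $S^j$, start from $L^{j-1}$. In each row $a$, raise the entries from left to right, each at most to its value in $L^j$, until the row sum is $r^j_a$. This is possible by Eq. (3), and every quantity involved is a multiple of $\delta_j$.

For even $j$, Bob defines $r^j_b$ from $q_b$ in the same way, and we fill columns instead of rows. In both cases $L^{j-1}\le S^j\le L^j$, which gives monotonicity and convergence. ∎

Let $N^j=(S^j-S^{j-1})/\delta_j$ for $j\ge1$, and put $N^j=0$ and $r^j=0$ for $j\le0$. The $N^j$ are nonnegative integer matrices, and

$$
P=\sum_{j\ge1}\delta_jN^j.\tag{4}
$$

For $k\ge1$ and $c\in[n]$, define $m^k_c=(r^k_c-r^{k-2}_c)/\delta_k$. The owner of $k$ knows this number. Since $S^k-S^{k-2}=\delta_k(DN^{k-1}+N^k)$, with $S^{-1}=0$, we have

$$
m^k_a=D\sum_bN^{k-1}_{ab}+\sum_bN^k_{ab}\quad(k\text{ odd}),\qquad
m^k_b=D\sum_aN^{k-1}_{ab}+\sum_aN^k_{ab}\quad(k\text{ even}).\tag{5}
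$$

Moreover $m^k_c\le D^3$. For $k\ge3$, this holds because Eq. (3) gives $r^k_c-r^{k-2}_c\le\delta_{k-3}$. For $k\le2$, it holds because $r^k_c\le1$. Finally, telescoping gives

$$
\sum_{k\text{ odd}}\sum_a\delta_km^k_a=\sum_{k\text{ even}}\sum_b\delta_km^k_b=1.\tag{6}
$$

**Tokens.** From now on, a *word* has $4\lambda$ bits. We write it as a pair $(z,\ell)$ with *head* $0\le z<D$ and *tail* $0\le\ell<D^3$. A word is *idle* if its head is 0. The *tokens of level $k\ge1$* are the words $(c,\ell)$ with $c\in[n]$ and $\ell<m^k_c$. There are no tokens of level 0. A token of level $k$ stands for probability $\delta_k$ of the outcome given by its head, much like a leaf in a Knuth–Yao tree [19].

Equation (5) links tokens of consecutive levels. Among the tokens of level $k$ with a given head, list first those counted by the first term of Eq. (5). Call them *children*, and cut them into consecutive *broods* of $D$ tokens, numbered $0,\dots,D-1$ within each brood. Call the remaining tokens *parents*.

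For odd $k$, there are $\sum_bN^k_{ab}$ parents of level $k$ with head $a$, and $\sum_aN^k_{ab}$ broods of level $k+1$ with head $b$. Go through the pairs $(a,b)$ in lexicographic order. For each pair, match the next $N^k_{ab}$ parents with head $a$ to the next $N^k_{ab}$ broods with head $b$. For even $k$, do the same with parents of head $b$ and broods of head $a$.

Every parent now has $D$ children, which belong to the other party and together have the same weight as the parent. Every child has one parent. A party can recognize its own tokens, but in general it cannot tell which of them are parents, since that depends on both parameters.

**The gadgets.** A round of the protocol uses gadgets $\Gamma_0,\Gamma_1,\dots$, each of which returns a word. Both parties supply to $\Gamma_i$ the bits about their parameters that are needed for the construction above, up to level $i+1$. The party who does *not* own $i$ also supplies a *request*. A request is either empty or of the form $(k,w^-,w,w^+)$, where $k=i\pm1$ and $w$ is a token of level $k$.

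On an empty or ill-formed request, the gadget computes 0. Otherwise there are two cases.

- If $w$ is a parent, write $w^+=(z,\ell)$. Then $\Gamma_{k-1}$ computes $(0,\ell)$, and $\Gamma_{k+1}$ computes child number $z$ of $w$.
- If $w$ is child number $z$ of a parent $u$, let $\ell$ be the tail of $w^-$. Then $\Gamma_{k-1}$ computes $u$, and $\Gamma_{k+1}$ computes $(z,\ell)$.

---

**Algorithm 1.** Rejection without communication (the same protocol for both parties)

1. Start a round with fresh gadgets. Write $w_i$ for the word that you receive from $\Gamma_i$, and put $w_{-1}=0$.
2. Call the gadgets whose index you own, in increasing order, until one returns a word that is not idle. Let $k$ be its index.
3. If $w_k$ is not a token of level $k$, **go to** 1.
4. Call $\Gamma_{k+2}$.
5. Call $\Gamma_{k-1}$ and $\Gamma_{k+1}$ with request $(k,w_{k-2},w_k,w_{k+2})$.
6. Call the remaining gadgets of index less than $k-1$ with the empty request.
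7. If $w_{k-1}=w_{k+1}=0$ and $w_0,\dots,w_{k-2}$ are all idle, accept and **return** the head of $w_k$. Otherwise **go to** 1.

---

**Theorem 1.** *Let $P$ be non-signalling and approximable at cost $C$. Then Algorithm 1 samples $P$ exactly and terminates uniformly. It uses no communication and no randomness other than that of the boxes. For all $x$ and $y$,*

$$
\mathbf E(Z)=O\Big(n^{11}\sum_{j\ge1}\min\{1,D^{2-j/2}\}\,C(j\lambda)\Big),\tag{7}
$$

*with an absolute implied constant. In particular, if $C(t)\le At^c$ for a fixed $c$, then $\mathbf E(Z)=O(An^{11}\log^cn)$.*

*Proof.* Consider one round, and put $\kappa=D^{-11}$. Each party on its own sees independent uniform words, so line 2 ends with probability 1.

*One party's view.* A party accepts with a given token of level $k$ precisely when $k-1$ specified words are idle and three others take prescribed values. This has probability

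$$
D^{-(k-1)}D^{-12}=\kappa\delta_k .
$$

By Eq. (6), each party accepts with probability exactly $\kappa$.

*The joint view.* Fix a parent $u$ of level $k$. Choose any idle words for the indices $0,\dots,k-2$, and any two words $(z,\ell)$ and $w^*$. Let $v$ be child number $z$ of $u$. Consider the following pair of transcripts.

| Gadget | $0,\dots,k-2$ | $k-1$ | $k$ | $k+1$ | $k+2$ | $k+3$ |
|---|---|---|---|---|---|---|
| Owner of $k$ | the chosen idle words | $0$ | $u$ | $0$ | $(z,\ell)$ | not called |
| Owner of $k+1$ | the same idle words | $(0,\ell)$ | $0$ | $v$ | $0$ | $w^*$ |

The first row is a round that accepts with token $u$ at level $k$. The second is a round that accepts with token $v$ at level $k+1$. They are compatible:

- The gadgets of index at most $k-2$ receive empty requests, and the two rows agree there.
- The owner of $k$ makes a request with $w=u$ and $w^+=(z,\ell)$. Hence $\Gamma_{k-1}$ computes $(0,\ell)$ and $\Gamma_{k+1}$ computes $v$.
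- The owner of $k+1$ makes a request with $w=v$ and $w^-=(0,\ell)$. Hence $\Gamma_k$ computes $u$ and $\Gamma_{k+2}$ computes $(z,\ell)$.

In every column called by both parties, the computed value is the exclusive-or of the two entries.

The pair involves $k+4$ gadgets, so it has probability $D^{-4(k+4)}$. For the given $u$, there are $D^{3(k-1)}D^4D^4$ such pairs. Their total probability is $D^{-k-11}=\kappa\delta_k$.

Different parents give disjoint events, and exactly $N^k_{ab}$ parents of level $k$ lead to the outcomes $(a,b)$. By Eq. (4),

$$
\mathbf P\{\text{both accept, with outcomes }(a,b)\}\;\ge\;\kappa\sum_k\delta_kN^k_{ab}=\kappa P_{ab}.\tag{8}
$$

The right-hand sides sum to $\kappa$, which is the entire acceptance probability of either party. Therefore equality holds in Eq. (8), and the probability that only one party accepts is zero.

Rounds use disjoint sets of boxes, so they are independent. The parties thus stop in the same round, after a geometric number of rounds with mean $1/\kappa$. They output $(a,b)$ with probability $P_{ab}$.

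*Cost.* The answer to a request of level $k$ is determined by the request together with $N^{k-2}$, $N^{k-1}$ and $N^k$. Each $S^j$ is determined by $L^{j-1}$, $L^j$ and $r^j$. The answer therefore needs a bounded number of the circuits of Definition 1, with $t\le k\lambda$. These are followed by $O(n^2)$ additions, comparisons and selections on numbers of $O(k\lambda)$ bits. By Fact 1, gadget $\Gamma_i$ uses $O(C((i+1)\lambda))$ boxes.

A party calls $\Gamma_i$ only if the index $k$ found in line 2 is at least $i-2$. The words at all the indices that it owns among $0,\dots,i-3$ must then be idle. This has probability at most $\min\{1,D^{(3-i)/2}\}$.

Summing over $j=i+1$ bounds the expected cost of a round. Wald's identity multiplies it by $1/\kappa<(8n)^{11}$, which gives Eq. (7). The last assertion of the theorem follows because $D\ge8$ and $\lambda=O(\log n)$.

Finally, the tail bounds on the number of rounds and on the largest index called in a round do not depend on $(x,y)$. Termination is therefore uniform under any fixed numbering of the boxes, even if the series in Eq. (7) diverges. ∎

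Theorem 1 applies in particular to the example of Dupuis et al. [15]. There is no conflict with their result, because $Z$ is not bounded.

## 3. Simulation of Quantum Entanglement Without Communication

Let $\rho$ be a bipartite state known to both parties, and let $\rho_B$ be Bob's reduced state. Alice receives a positive-operator valued measure (POVM) $(E_a)$, and Bob receives a POVM $(F_b)$. They must sample

$$
P_{ab}=\operatorname{Tr}\big(\rho\,(E_a\otimes F_b)\big)=\operatorname{Tr}(\sigma_aF_b),
\qquad\text{where }\sigma_a=\operatorname{Tr}_A\big(\rho\,(E_a\otimes I)\big).\tag{9}
$$

Alice can compute the positive operators $\sigma_a$, whose sum is $\rho_B$. We take $x$ to be any list of $n$ positive operators with that sum, and $y=(F_b)$. Shorter lists are padded with zeros. This family is non-signalling, since $p_a=\operatorname{Tr}\sigma_a$ and $q_b=\operatorname{Tr}(\rho_BF_b)$.

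We need three standard facts. The first is a precision estimate of the kind used in Ref. [1].

**Fact 3.** If Bob's system has dimension $d\ge2$, the family is approximable at cost $C(t)=O(n^2d^2(t+\log d)^2)$.

Indeed,

$$
P_{ab}=\sum_{i,j}\big(\operatorname{Re}(\sigma_a)_{ij}\operatorname{Re}(F_b)_{ij}+\operatorname{Im}(\sigma_a)_{ij}\operatorname{Im}(F_b)_{ij}\big)
$$

is a sum of $2d^2$ products of numbers in $[-1,1]$. Let the parties supply approximations of these numbers, also in $[-1,1]$, with error at most $2^{-t'}$, where $t'=t+4+\lceil2\log_2d\rceil$. The error in the sum is at most $4d^22^{-t'}\le2^{-t-2}$. Rounding to the nearest multiple of $2^{-t}$ adds at most $2^{-t-1}$, and clipping to $[0,1]$ adds nothing. Schoolbook multiplication gives the stated size. Note that an error of $2^{-t-2}$ remains to spare.

**Fact 4.** Let $H_1,\dots,H_K$ be nonzero positive $d\times d$ matrices with sum $H$. There is a random vector $c\ge0$ such that $\mathbf E(c_i)=1$ for all $i$, and such that $c$ always satisfies $\sum_ic_iH_i=H$ and has at most $d^2$ nonzero coordinates.

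To see this, consider the set of all $c\ge0$ with $\sum_ic_iH_i=H$. Taking traces shows that it is a bounded polytope. It is defined by $d^2$ real equations, so its vertices have at most $d^2$ nonzero coordinates. It contains $(1,\dots,1)$, which is therefore an average of vertices.

**Fact 5.** Let $\Pi$ project onto the span of eigenvectors for the $d$ largest eigenvalues of $\rho_B$, and let $\varepsilon_d=1-\operatorname{Tr}(\Pi\rho_B)$. Replacing $F_b$ by $\Pi F_b\Pi$ changes $P_{ab}$ by at most $2\sqrt{\varepsilon_d}$.

Indeed, if $\psi$ purifies $\rho$, the replacement amounts to changing $\psi$ into $\Pi\psi$ in $\langle\psi|E_a\otimes F_b|\psi\rangle$. We have $\|\psi-\Pi\psi\|=\sqrt{\varepsilon_d}$ and $\|E_a\otimes F_b\|\le1$.

**Theorem 2.** *Let $\rho$ be a state on a tensor product of two separable Hilbert spaces. In each of the following cases, a single protocol with PR boxes and no communication samples Eq. (9) exactly for all the measurements specified.*

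1. *One system has finite dimension $d\ge2$, and the POVMs have at most $n$ outcomes. Then $\mathbf E(Z)=O(n^{13}d^2\log^2(nd))$.*
2. *One system has finite dimension $d\ge2$, and the POVMs have any finite number of outcomes. Then, with private randomness, $\mathbf E(Z)=O(d^{28}\log^2d)$.*
3. *The dimensions are arbitrary, and the POVMs have at most $n$ outcomes. Then the protocol terminates uniformly. If in addition $\varepsilon_d=O(d^{-\gamma})$ for some $\gamma>8$, then $\mathbf E(Z)$ is bounded independently of the measurements.*

*Proof.* In cases 1 and 2, we may assume that the system of dimension $d$ is Bob's.

For case 1, Fact 3 gives $C(j\lambda)=O(j^2n^2d^2\log^2(nd))$. Substitute this in Eq. (7).

For case 2, each party discards its zero operators. Alice applies Fact 4 to $(\sigma_a)$ and privately draws $c$. Bob applies it to $(F_b)$ and privately draws $c'$. The lists $(c_a\sigma_a)$ and $(c'_bF_b)$ are valid parameters with at most $d^2$ nonzero elements each. The parties relabel those elements, run the protocol of case 1 with $n=d^2$, and restore the labels. Since $c$ and $c'$ are independent, they obtain $(a,b)$ with probability

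$$
\mathbf E(c_ac'_b)\operatorname{Tr}(\sigma_aF_b)=P_{ab}.
$$

For case 3, given $t$, choose the least $d\ge2$ with $2\sqrt{\varepsilon_d}\le2^{-t-2}$. Apply the circuit of Fact 3 to the matrices $\Pi\sigma_a\Pi$ and $\Pi F_b\Pi$. By Fact 5, the spare error covers the truncation. The family is thus approximable, and Theorem 1 applies.

Under the decay assumption, $d=O(2^{2t/\gamma})$, so $C(t)=O(2^{4t/\gamma}t^2)$. The series in Eq. (7) is then dominated by a multiple of $\sum_jj^2D^{(4/\gamma-1/2)j}$, which converges. ∎

The decay assumption holds, for example, for the two-mode squeezed vacuum, whose reduced spectrum is geometric.

For $d\ge4$, the protocol of Theorem 2 cannot in general be confined to a fixed finite set of boxes. Alice could otherwise run first and send her transcript to Bob, in a message of bounded length. Ref. [16] proves that no such one-way protocol, with measurable strategies and unlimited shared randomness, reproduces all binary projective measurements on two maximally entangled four-level systems.

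## 4. Scope and Limits of the Method

We first show that the hypotheses of Theorem 1 are the right ones. In the next theorem, private randomness is allowed, but the parties share no randomness beyond what the boxes provide.

**Theorem 3.** *For a two-party family with $n$ outcomes per party, the following are equivalent.*

1. *It is sampled exactly by a uniformly terminating protocol with PR boxes and no communication.*
2. *It is non-signalling, and it is sampled exactly by a classical communication protocol in which the probability of exchanging more than $N$ bits tends to 0 uniformly in $(x,y)$.*
3. *It is non-signalling and approximable.*

*Proof.* (1 ⇒ 2) Each party on its own sees fair coins, so the family is non-signalling. Fix a prefix code for transcripts. Alice runs her strategy with private coins and sends her transcript. Bob then runs his strategy as described after Eq. (1). Only finitely many transcripts are confined to the first $N$ boxes, so the message length has the required uniform tail.

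(2 ⇒ 3) Given $t$, choose $N$ such that more than $N$ bits are exchanged with probability at most $2^{-t-2}$. With private randomness, the probability of a conversation $\omega$ together with outcomes $(a,b)$ has the form $f_{\omega a}(x)g_{\omega b}(y)$, where both factors lie in $[0,1]$. The sum of these products over the finitely many conversations of length at most $N$ is within $2^{-t-2}$ of $P_{ab}$. Finitely many bits of each factor determine that sum to within $2^{-t-2}$. Rounding and clipping give the circuit required by Definition 1.

(3 ⇒ 1) This is Theorem 1. ∎

By Markov's inequality, the tail condition in item 2 holds whenever the expected communication is bounded over the parameters, as in the entanglement simulation of Ref. [1].

Algorithm 1 has two unusual features. In an accepting round, one party goes one gadget further than the other. The parties also call the gadgets in different orders. We now show that both features are needed.

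A *dial* is a partition of the circle $\mathbb R/\mathbb Z$ into three consecutive half-open arcs, possibly empty. It is specified by a starting point and three lengths. In the *rotation family*, Alice holds a bit $e$ and a dial $(I_1,I_2,I_3)$, and Bob holds an angle $\theta$ and a dial $(J_1,J_2,J_3)$. We set

$$
P_{ab}=\operatorname{length}\big((I_a+e\theta)\cap J_b\big).
$$

The marginals are the lengths of the arcs, so the family is non-signalling. Its entries are Lipschitz in the real parameters and are computed by a bounded number of additions and comparisons. It is therefore approximable at cost $O(t)$, and Theorem 1 samples it with a finite expected number of boxes.

**Theorem 4.** *Even with unlimited shared randomness, no protocol with PR boxes and no communication samples the rotation family exactly under either of these restrictions:*

1. *for all parameters, the two parties use the same set of boxes with probability 1;*
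2. *each party uses the boxes in the order $1,2,3,\dots$ until it halts.*

*Proof.* Restrict attention to the countably many rational parameters. For each pair of them, the following hold with probability 1: the parties halt, they obey the restriction, and they do not output a pair with $P_{ab}=0$. We can therefore fix all shared and private randomness so that these properties hold for every such pair. The strategies are now deterministic.

*Restriction 1.* For a finite set $U$, consider the event that the set of boxes used is $U$. Either party can recognize this event, so its probability depends on neither parameter. Choose $U$ for which this probability is positive, and write it as $K2^{-|U|}$. For every value of its parameter, each party then has exactly $K$ transcripts with set of boxes $U$.

Let $\mu_x(a)$ be the fraction of Alice's $K$ transcripts that output $a$, and define $\nu_y(b)$ likewise for Bob. If $I_a+e\theta=J_b$, the zeros of $P$ force Alice to output $a$ exactly when Bob outputs $b$. Hence $\mu_x(a)=\nu_y(b)$ in that case. We use this three times.

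- Taking $\theta=0$ shows that $\mu_x(a)$ depends only on the arc $I_a$. Call it $\mu(I_a)$.
- Taking $e=0$ gives $\nu_y(b)=\mu(J_b)$.
- Taking $e=1$ shows that $\mu$ is invariant under rational rotations.

Empty arcs are never output, and the whole circle has $\mu=1$. Comparing the dials $(I,I',I'')$ and $(I\cup I',\emptyset,I'')$ shows that $\mu$ is additive on adjacent arcs. It follows that an arc of length $1/(K+1)$ has $\mu=1/(K+1)$. But all values of $\mu$ are multiples of $1/K$, a contradiction.

*Restriction 2.* Give both parties the same dial with three equal arcs, and let $\theta=e'/3$ with $e'\in\{0,1\}$. The outcomes must then satisfy $b\equiv a+ee'\pmod3$. This is the example of Ref. [15].

Fix $j$. A party who halts early may feed zeros to the rest of the first $j$ boxes without changing the law of the outcomes. If Alice's first $j$ outputs form the string $h$, then Bob's form a string $T_{ee'}(h)$. Because the order is common, $T_{ee'}$ adds to each bit a function of the preceding bits. Maps of this kind form a group of order $2^{2^j-1}$.

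Let $\mu_e(h)$ be the law of Alice's outcome given $h$, and let $\nu_{e'}(h')$ be the law of Bob's outcome given his string $h'$. The two strings determine each other, so $\nu_{e'}(T_{ee'}h)$ is $\mu_e(h)$ shifted by $ee'$. Put

$$
T=T_{10}^{-1}\,T_{00}\,T_{01}^{-1}\,T_{11}.
$$

Then $\mu_1(Th)$ is $\mu_1(h)$ shifted by 1.

The order of $T$ is a power of 2, so $\mu_1(h)$ is invariant under a shift that is nonzero modulo 3. It is therefore uniform for every $h$. In particular, when $e=1$, Alice never halts within $j$ boxes. Since $j$ is arbitrary, this is a contradiction. ∎

Restriction 1 covers any scheme that uses shared randomness to select a protocol of fixed size, or that repeats such protocols until both parties see a success. In those schemes, dummy inputs can always make the two sets of boxes equal.

## 5. Conclusion, Discussion and Open Problems

We have shown that PR boxes can replace all communication in uniformly terminating two-party remote sampling with private coins, provided the target is non-signalling and has a fixed finite set of outcomes. In particular, measurements with finitely many outcomes on finite-dimensional bipartite states can be simulated exactly, with a finite expected number of copies of one binary non-signalling resource. The main idea is to let the parties work at adjacent levels of precision, without having to know which of them is ahead.

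Our exponents have not been optimized. Broadbent and Méthot [20] obtained an $\Omega(d)$ lower bound for protocols with a fixed number of boxes. Can all measurements in dimension $d$ be simulated with an expected number of boxes that is nearly linear in $d$?

The family in Theorem 4 is not quantum. We do not know whether either restriction in that theorem prevents the simulation of some entangled state. Nor do we know whether a fixed number of boxes suffices for two qutrits, for which bounded communication does suffice [16].

Finally, Ref. [1] treats any number of parties, and our results cannot extend that far as they stand. Bipartite boxes fail to simulate certain states of five qubits [12], and even of three [21]. Is there, for each $m\ge3$, one finite $m$-party non-signalling box from which all finite-dimensional $m$-party entanglement can be sampled exactly at finite expected cost?

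## References

1. Brassard, G.; Devroye, L.; Gravel, C. Remote sampling with applications to general entanglement simulation. arXiv:1807.06649, 2018.
2. von Neumann, J. Various techniques used in connection with random digits. *Natl. Bur. Stand. Appl. Math. Ser.* **1951**, *12*, 36–38.
3. Brassard, G.; Cleve, R.; Tapp, A. Cost of exactly simulating quantum entanglement with classical communication. *Phys. Rev. Lett.* **1999**, *83*, 1874.
4. Steiner, M. Towards quantifying non-local information transfer: finite-bit non-locality. *Phys. Lett. A* **2000**, *270*, 239.
5. Massar, S.; Bacon, D.; Cerf, N.J.; Cleve, R. Classical simulation of quantum entanglement without local hidden variables. *Phys. Rev. A* **2001**, *63*, 052305.
6. Popescu, S.; Rohrlich, D. Quantum nonlocality as an axiom. *Found. Phys.* **1994**, *24*, 379–385.
7. Cerf, N.J.; Gisin, N.; Massar, S.; Popescu, S. Simulating maximal quantum entanglement without communication. *Phys. Rev. Lett.* **2005**, *94*, 220403.
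8. Brunner, N.; Gisin, N.; Scarani, V. Entanglement and non-locality are different resources. *New J. Phys.* **2005**, *7*, 88.
9. Brunner, N.; Gisin, N.; Popescu, S.; Scarani, V. Simulation of partial entanglement with nonsignaling resources. *Phys. Rev. A* **2008**, *78*, 052111.
10. Tang, Z.; Wang, X.; Bai, G. Finite nonsignalling resources suffice to simulate entangled qubits. arXiv:2610.32319, 2026.
11. Barrett, J.; Linden, N.; Massar, S.; Pironio, S.; Popescu, S.; Roberts, D. Nonlocal correlations as an information-theoretic resource. *Phys. Rev. A* **2005**, *71*, 022101.
12. Barrett, J.; Pironio, S. Popescu–Rohrlich correlations as a unit of nonlocality. *Phys. Rev. Lett.* **2005**, *95*, 140401.
13. Jones, N.S.; Masanes, L. Interconversion of nonlocal correlations. arXiv:quant-ph/0506182, 2005.
14. Forster, M.; Wolf, S. Bipartite units of nonlocality. arXiv:0808.0651, 2008.
15. Dupuis, F.; Gisin, N.; Hassidim, A.; Méthot, A.A.; Pilpel, H. No nonlocal box is universal. arXiv:quant-ph/0701142, 2007.
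16. de Gois, C.; Santos, T.S.R.; Vieira, C. Quantum communication and Bell nonlocality require infinite classical communication to simulate. arXiv:2609.04182, 2026.
17. van Dam, W. *Nonlocality and Communication Complexity*. Ph.D. thesis, University of Oxford, 2000.
18. Bennett, C.H. Logical reversibility of computation. *IBM J. Res. Dev.* **1973**, *17*, 525–532.
19. Knuth, D.E.; Yao, A.C.-C. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*; Academic Press, 1976; pp. 357–428.
20. Broadbent, A.; Méthot, A.A. On the power of non-local boxes. *Theor. Comput. Sci.* **2006**, *358*, 3–14.
21. Coiteux-Roy, X.; Wolfe, E.; Renou, M.-O. No bipartite-nonlocal causal theory can explain Nature's correlations. *Phys. Rev. Lett.* **2021**, *127*, 200401.
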